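# A TWO-TERM EXPANSION OF THE MINIMUM RADIUS OF IDENTICAL BALLS COVERING A PIECEWISE SMOOTH PLANAR REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a compact planar region bounded by finitely many $C^2$ arcs. It may be disconnected and may have holes, corners and cusps. We prove that the minimum radius of $m$ identical balls covering $A$ is
$$r^*(m)=\Big(\frac{2\operatorname{Vol}(A)}{3\sqrt3\,m}\Big)^{1/2}+\frac{S(A)}{3\sqrt3\,m}+o\Big(\frac1m\Big),\qquad m\to\infty .$$
The constant $S(A)$ is positive. It is the optimal value of a shape optimization problem, in which $A$ is divided into grains that carry differently oriented hexagonal lattices. The orientation fields of optimal coverings converge, along subsequences, to solutions of that problem. Its surface tensions are defined by limits and are not evaluated in closed form. Explicit estimates nevertheless show that $S(A)$ is not a fixed multiple of the perimeter, and that there is a simple polygon whose optimal coverings cannot approach a single lattice orientation.

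**Keywords:** Covering problem, optimal radius, asymptotic expansion, optimal partitions, polycrystals.

**AMS subject classification:** 52C15, 49Q10, 49J45

## 1. Introduction

Let $r^*(m)$ be the smallest radius for which $m$ identical balls can cover a region $A\subset\mathbb R^2$. Birgin, Laurain, Massambone and Santana [3] developed a numerical method for this problem from the shape derivative of the uncovered area. They point out that the search for global solutions becomes harder as $m$ grows and may require good initial configurations. This raises two questions: how does $r^*(m)$ depend on the shape of $A$ when $m$ is large, and what do the global solutions look like?

Kershner [11] found the leading term of $r^*(m)$, which depends only on the area. For a square, Verblunsky [16] showed that the remainder lies between two positive multiples of $1/m$. Birgin, Gardenghi and Laurain [2] obtained upper and lower bounds for a class of nonsmooth regions and studied the remainder numerically. These results leave open whether $m$ times the remainder converges, even for a square or a disk. Concerning the solutions, Gruber [10] proved that almost all centers have an almost hexagonal neighborhood. This does not determine how the orientation of the hexagons varies across $A$.

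In the present work we prove that the second coefficient exists for every region with piecewise $C^2$ boundary, and we identify the variational problem that governs both this coefficient and the orientation.

The closest results come from the theory of polycrystals. Interfacial limit energies were derived for rigid particle interactions in [7, 12], and for the semidiscrete dislocation model of Lauteri and Luckhaus [13] in [6]. We follow their general scheme of compactness, cell problems and blow-up; the blow-up method goes back to [5]. The logarithmic cost of dislocations, which confines changes of orientation to curves, is an idea of Read and Shockley [14] that was made rigorous in [13].

The covering problem has three difficulties of its own.

- The hexagonal covering can be sheared at a quadratic cost, but compression has a linear cost and dilation is infeasible. We join two coverings by a divergence-free displacement followed by a very small compression.
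- Near a curved boundary, the orientation may change at every scale between the radius and the size of $A$. We straighten the boundary by an induction over scales.
- To show that the boundary prefers some orientations, explicit constants are needed. We obtain them from an identity for the seventh powers of the sides of a triangle, regarded as complex numbers.

Section 2 introduces the limit problem and states the results. Section 3 proves the expansion. Section 4 studies the dependence of the coefficient on the shape. The last section lists some open questions.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb S$ for the unit circle. Balls $B(p,r)$ are closed. We write $|U|=\operatorname{Vol}(U)$ for the area of $U$, $\mathcal L_U$ for area measure on $U$, and $U^t$ for the $t$-neighborhood of $U$. We set
$$Q_\ell=(-\ell/2,\ell/2)^2,\qquad H=3\sqrt3/2,\qquad \alpha=1/60.$$
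Constants $c,C>0$ may change from line to line. They are absolute, except in global estimates for $A$, where they may depend on $A$. For functions of bounded variation we follow [1].

## 2. The continuous problem

**Assumption 2.1.** The set $A$ is nonempty, compact, and equal to the closure of its interior. Its boundary is a finite union of compact, simple, regular $C^2$ arcs that meet only at endpoints.

Let $N(A,r)$ be the least number of balls of radius $r$ that cover $A$. With $L=1/r$, this is the least number of unit balls that cover $LA$.

A *covering* of a closed set $W$ is a locally finite set $X$ such that $\operatorname{dist}(p,X)\le1$ for all $p\in W$. A *cell* is a Delaunay polygon $P$ of $X$ whose circumcenter $c_P$ satisfies $B(c_P,1)\subset W$; polygons with more than three vertices are not subdivided. The circumradius of a cell is at most $1$, and a triangle in a unit ball has area at most $H/2$. Hence, if $P$ has $n$ vertices,
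$$e(P):=(n-2)H/2-|P|\ge0 .$$
This is the inequality behind the classical density bound; see [4]. Writing $\angle_P(x)$ for the angle of $P$ at its vertex $x$, define the *energy measure*
$$\nu_X:=H\sum_{x\in X}\delta_x-\mathcal L_W+\sum_{P\text{ cell}}\Big[\mathcal L_P+e(P)\delta_{c_P}-\frac H{2\pi}\sum_x\angle_P(x)\delta_x\Big].\tag{2.1}$$
Each bracket has total mass zero. Thus $\nu_X(\mathbb R^2)=H\,\#X-|W|$ when $X$ is finite.

Fix a sufficiently small absolute constant $e_0>0$, and call a cell *regular* if $e(P)\le e_0$. Such a cell is a triangle with sides of length $\sqrt3+O(e(P)^{1/2})$. The *orientation field* $u_X$ equals $\frac13\sum_j(z_j/|z_j|)^6$ on a regular cell with side vectors $z_1,z_2,z_3$, and is zero elsewhere. By a *lattice* we mean a congruent copy of the triangular lattice of side $\sqrt3$. It covers the plane with zero energy and has a constant orientation in $\mathbb S$.

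Let $a\in\mathbb S$ and $b\in\mathbb S\cup\{0\}$, where $b=0$ represents the exterior of the region. Let $u_{a,b}$ equal $a$ on $\{y>0\}$ and $b$ on $\{y<0\}$. Put $W_0=\{y\ge0\}$, and $W_b=\mathbb R^2$ for $b\neq0$. Call a set *tame* if no ball of diameter $1$ contains more than seven of its points. A *block* of size $\ell$ and type $(a,b)$ is a tame covering $X$ of $W_b$ such that
$$\nu_X=0\quad\text{and}\quad u_X=u_{a,b}\qquad\text{on }\{|y|>10\}\setminus Q_\ell .$$
The *surface tension* $\gamma$ is defined by
$$\gamma_\ell(a,b):=\inf_{X\text{ block}}\frac{\nu_X(Q_\ell)}{\ell},\qquad \gamma(a,b):=\liminf_{\ell\to\infty}\gamma_\ell(a,b).$$
For a unit normal $n$ pointing to the side of $a$, we rotate $n$ to the vertical and set $\gamma(a,b,n):=\gamma(-\bar n^6a,-\bar n^6b)$.

A *polycrystal* is a function $u\in BV(\operatorname{int}A;\mathbb C)$ with $|u|=1$ a.e. whose derivative has only a jump part. Let $J_u$ be its jump set, and let $n$ denote the inner normal on $\partial A$. The limit problem is
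$$S(A):=\inf_u\Phi(u),\qquad \Phi(u):=\int_{J_u}\gamma(u^+,u^-,n_u)\,d\mathcal H^1+\int_{\partial A}\gamma(u,0,n)\,d\mathcal H^1.\tag{2.2}$$

**Theorem 2.2.** *Under Assumption 2.1, the infimum in (2.2) is attained, and*
$$N(A,r)=\frac{|A|}{Hr^2}+\frac{S(A)}{Hr}+o\Big(\frac1r\Big),\qquad r^*(m)=\Big(\frac{|A|}{Hm}\Big)^{1/2}+\frac{S(A)}{2Hm}+o\Big(\frac1m\Big)\tag{2.3}$$
*as $r\to0$ and $m\to\infty$. Moreover, let $L\to\infty$ along a sequence, and let $X_L$ be coverings of $LA$ with $\#X_L\le N(A,1/L)+o(L)$. Then a subsequence of $u_{X_L}(L\,\cdot)$ converges in $L^1(A)$ to a minimizer of $\Phi$. This applies in particular to rescaled solutions of the minimum-radius problem.*

**Theorem 2.3.** *Let $\sigma=\min_{a\in\mathbb S}\gamma(a,0)$.*

*(i) We have $0.18<\sigma\le\gamma(1,0)\le\frac14<\gamma(-1,0)$.*

*(ii) Under Assumption 2.1, $S(A)\ge\sigma\,\mathcal H^1(\partial A)$. Equality holds for an equilateral triangle and fails for a disk.*

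*(iii) There is a simple polygon for which no minimizer of $\Phi$ is constant.*

## 3. Proof of the expansion

### 3.1. Elementary properties

**(P1) Locality and sign.** Suppose $B(p,3)\subset W$. An open disk free of centers whose closure contains $p$ has radius at most $1$, so $p$ lies in a cell. Therefore the negative part $\nu_X^-$ is bounded by area measure on $(\partial W)^3$. In the rest of $W$ we have $\nu_X=\sum e(P)\delta_{c_P}$. On any set $U$, both $\nu_X$ and $u_X$ depend only on $X\cap U^3$ and $W\cap U^3$.

**(P2) Tameness.** For a tame covering, $|\nu_X|(B(p,1))\le C$. Any tame set can be *completed* to a tame covering of $W$ by adding a maximal set of uncovered points of $W$ with mutual distances greater than $1$. Seven unit balls cover a ball of radius $2$. Hence a covering that is not tame can be modified in a set of bounded diameter so that it loses at least one point.

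**(P3) Moving the boundary.** Let $X$ be a tame covering of $W$. Suppose that, inside $Q_{2\ell}$, we have $W'\subset W$ and both sets are bounded below by graphs in $\{|y|\le1\}$. Replacing $W$ by $W'$ changes $\nu_X(Q_\ell)$ by $|(W\setminus W')\cap Q_\ell|+O(1)$. Indeed, the brackets removed from (2.1) have zero mass, and only $O(1)$ of them meet $\partial Q_\ell$.

**(P4) Charts.** Suppose an open disk lies in the union of the regular cells. Exactly six cells meet at each vertex in the disk. By simple connectivity, the disk carries a continuous, orientation-preserving map $f$ that sends each cell affinely into a triangle of a fixed lattice of orientation $1$, vertices corresponding to vertices. This *chart* is unique up to an orientation-preserving symmetry of the lattice. On a cell $P$, it satisfies $\operatorname{dist}^2(Df,SO(2))\le Ce(P)$.

**(P5) Standard blocks.** Take a lattice of orientation $a$ in $\{y>1\}$ and, if $b\ne0$, one of orientation $b$ in $\{y<-1\}$. The completion is a block of every size, which we call *standard*. Thus $|\gamma_\ell|\le C$ for $\ell\ge1$. A block remains a block when its size is increased, so
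$$\ell\gamma_\ell\le\ell'\gamma_{\ell'}+C(\ell-\ell'+1)\qquad(\ell'\le\ell).\tag{3.1}$$
Also, $\gamma(a,a)=0$, and $\gamma(a,b)\ge0$ for $b\neq0$.

### 3.2. Construction of a covering that joins two given coverings

Cutting two coverings along a curve and completing their union costs a constant times the length of the curve. The cost is much smaller when the orientations agree, whatever the relative translation.

**Lemma 3.1.** *Let $T$ be large, $h=T^{4/5}$, and $R=[0,T]\times[-3h,3h]$. Let $X^+$ and $X^-$ cover $B(0,4T)$. Suppose that in this ball they arise from lattices $\Lambda$ and $\Lambda+v$, respectively, by moving each point at most $T^{-2}$. Then there is a tame covering $Z$ of $R^{50}$ that agrees with $X^\pm$ in $R^{50}\cap\{\pm y>2h+2\}$, and whose Delaunay polygons meeting $R^{50}$ are triangles of area $H/2+O(1/T)$.*

*Proof.* Let $[y]$ be the point of $[-2h,2h]$ nearest to $y$, and set
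$$\Pi^\pm(x,y)=\big(x,\;y-([y]\mp2h)/T\big).$$
These homeomorphisms are $1$-Lipschitz, and $\Pi^\pm$ is the identity for $\pm y\ge2h$. With $k=(0,4h/(T-1))$, we have $\Pi^+(z-k)=\Pi^-(z)$ on $\{|y|\le h\}$.

Choose $v'=(p,q)$ with $|v'|\le1$ and $\Lambda+v'+k=\Lambda+v$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put
$$\psi=\chi(y/h)(qx-py),\qquad w=(-\partial_y\psi,\partial_x\psi).$$
Then $\operatorname{div}w=0$, $w=v'$ for $y\le h/2$, and $w=0$ for $y\ge h$. In $B(0,4T)$,
$$|w|\le CT^{1/5},\qquad|Dw|\le CT^{-3/5},\qquad|D^2w|\le CT^{-7/5}.$$

Let $F=\Pi^+\circ(\mathrm{id}+w)$. We give $Z$ one point for each site $z\in(\Lambda+v)\cap B(0,3T)$. If $z$ is below the horizontal axis, take the image under $\Pi^-$ of the point of $X^-$ near $z$. Otherwise take the image under $F$ of the point of $X^+$ near $z-v'-k$.

The maps $\Pi^-$ and $F(\cdot-v'-k)$ coincide on $\{|y|\le h/4\}$. Hence, up to errors $2T^{-2}$, $Z$ is the image of these sites under a single map $G$. On $\{|y|\le7h/4\}$ we have $DG=I+B$, where
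$$|B|\le CT^{-3/5},\qquad \operatorname{tr}B=-T^{-1}+O(T^{-8/5}),\qquad|D^2G|\le CT^{-7/5}.$$

If the vertices $z_j\in\mathbb S$ of an equilateral triangle are displaced by $Bz_j$, the first variation of the circumradius is $\frac13\sum z_j\cdot Bz_j=\frac12\operatorname{tr}B$. The images of the lattice triangles in this strip therefore have circumradius
$$1-\frac1{2T}+O(T^{-6/5})<1$$
and area $H/2+O(1/T)$. In particular, they are covered.

For $\pm y\ge3h/2$ we have $Z=\Pi^\pm(X^\pm)$ near $R$. This is a covering because $\Pi^\pm$ is $1$-Lipschitz, and the area estimate holds there too. Finally, all the triangles are nearly equilateral, so they are the Delaunay polygons and $Z$ is tame. ∎

**Lemma 3.2.** *Let $\delta>0$ be small, $\eta=\delta^\alpha$, $\ell\ge1/\delta$, and $F=Q_{(1+\eta)\ell}\setminus Q_\ell$. Suppose that $\partial W\cap Q_{2\ell}$ is empty or is a curve of length at most $10\ell$. Let $X,Y$ be tame coverings of $W$ with $\int_F|u_X-u_Y|\le\delta\ell^2$. Then there is a tame covering $Z$ of $W$ that equals $X$ in $(Q_\ell)^3$, equals $Y$ in $(\mathbb R^2\setminus Q_{(1+\eta)\ell})^3$, and satisfies*
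$$|\nu_Z|(F)\le(1+C\eta)\big(|\nu_X|+|\nu_Y|\big)(F)+C\eta\ell .$$

*Proof.* Let $T=\delta^{-1/12}$ and $\lambda=|\nu_X|+|\nu_Y|$. Call $p$ *good* if
$$B(p,11T)\subset W,\qquad\lambda(B(p,10T))\le T^{-9},\qquad|u_X(p)-u_Y(p)|\le T^{-4}.$$
Call the other points of $W^{11T}$ *bad*.

Near a good point, the gradient of a chart changes by $O(T^{-9/2})$ between adjacent cells. The chart is thus within $O(T^{-5/2})$ of a rigid motion on $B(p,9T)$. Consequently, in $B(p,8T)$, the sets $X$ and $Y$ are $T^{-2}$-perturbations of two translates of one lattice.

The bad points in the middle third of the frame $F$ have area at most $C(T^{11}\lambda(F)+T^4\delta\ell^2+T\ell)$. Dividing by $\eta\ell$, we find a square $\partial Q_s$ in this middle third whose bad part has length at most $C\eta(\lambda(F)+\ell)$.

Apart from a length $O(T)$ around the corners, divide $\partial Q_s$ into segments of length $T$. Use $X$ inside $Q_s$ and $Y$ outside. For each segment containing a good point, use instead the set of Lemma 3.1 in the corresponding rectangle $R$. Let $\Gamma$ consist of the rest of $\partial Q_s$ and the short sides of these rectangles. Delete all points within distance $1$ of $\Gamma$ and complete. This gives a tame covering $Z$.

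Outside a bounded neighborhood of $\Gamma$, $Z$ agrees locally with $X$, with $Y$, or with one of the sets from Lemma 3.1. Each rectangle, together with the neighborhoods of its short sides, has energy $O(h)$. Their total is $O(\ell h/T)=O(\eta\ell)$. By (P2), the remaining part of $\Gamma$ near $W$ contributes at most $C\eta(\lambda(F)+\ell)+CT$. Far from $W$ no point has been added. ∎

**Corollary 3.3.** *(i) Let $X$ be a tame covering of $W_b$, let $\ell\ge\max(1,1/\delta)$, and suppose $\int_{Q_\ell}|u_X-u_{a,b}|\le\delta\ell^2$. Then, with an absolute constant $C_0$,*
$$\gamma_\ell(a,b)\le\nu_X(Q_\ell)/\ell+C_0\delta^\alpha .$$
*(ii) The function $\gamma$ is Hölder continuous with exponent $\alpha$.*

*Proof.* In (i), we may assume that $\delta$ is small and $|\nu_X|(Q_\ell)\le C\ell$; otherwise (P1) and (P5) give the claim. Join $X$ to a standard block $Y$ by Lemma 3.2, with $C\delta$ in place of $\delta$ and with outer square $Q_\ell$. The result is a block of size $\ell$. The estimate follows because $|\nu_Y|(F)+\nu_X^-(F)\le C\eta\ell$.

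For (ii), let $(a',b')$ be close to $(a,b)$ and put $\delta=C(|a-a'|+|b-b'|)$. Join a large block of type $(a,b)$ and size $\ell$ to a standard block of type $(a',b')$. This gives $\gamma_{(1+\eta)\ell}(a',b')\le\gamma_\ell(a,b)+C\eta$. Take lower limits and exchange the two types. ∎

### 3.3. Compactness of the orientation fields

We use the rigidity theorem of Friesecke, James and Müller [8]: for every $H^1$ map $f$ from a disk to $\mathbb R^2$, there is a rotation $R$ with
$$\|Df-R\|_{L^2}\le C\|\operatorname{dist}(Df,SO(2))\|_{L^2}.$$

Let $X$ be a tame covering of $W$, and fix $\rho\ge4$. Let $U$ be bounded with $U^{20\rho}\subset W$, and put $\mathcal E=\nu_X(U^{10\rho})$. Let $d$ be the distance to the complement of the union of the regular cells. Every other cell has energy at least $e_0$, so
$$|U\cap\{d\le t\}|\le Ct^2\mathcal E\qquad(1\le t\le3\rho).\tag{3.2}$$

The regularized distance [15, Chapter VI] gives a smooth function $\tau$ on $\{d>0\}$ with
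$$c\min(d,\rho)\le\tau\le\tfrac1{10}\min(d,\rho),\qquad |\nabla\tau|\le\tfrac1{10},\qquad|D^2\tau|\le C/\tau .$$
For a chart $f$ and a radial mollifier $\varphi$ supported in the unit ball, set
$$\beta(x)=D_x\int f(x+\tau(x)z)\varphi(z)\,dz.$$
The rows of $\beta$ are curl-free, and $\beta$ is defined up to left multiplication by a rotation through a multiple of $\pi/3$.

Let $\varepsilon(x)^2$ be the mean of $\operatorname{dist}^2(Df,SO(2))$ over $B(x,5\tau(x))$. It is at most $Ce_0$. Write $\beta=R_\theta+E$, where $R_\theta$ is the nearest rotation and $\theta$ is its angle. The smoothing preserves affine maps. Hence the rigidity theorem, Poincaré's inequality and Fubini's theorem give
$$|E|+\tau|DE|+\tau|\nabla\theta|\le C\varepsilon,\qquad \int_{U\cap\{d>0\}}\big(\varepsilon^2+|u_X-e^{-6i\theta}|^2\big)\le C\mathcal E.\tag{3.3}$$

Since $\operatorname{curl}R_\theta=-R_\theta\nabla\theta$, we have $\nabla\theta=R_\theta^{T}\operatorname{curl}E$. The matrix $R_\theta^TE$ does not depend on the chart, so we may integrate by parts. For a smooth $\pi/3$-periodic function $g$ and a Lipschitz function $\zeta$ with compact support in $\{d>0\}$, this gives
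$$\Big|\int\zeta g(\theta)\nabla\theta\Big|\le C\|g\|_\infty\int|\nabla\zeta|\,\varepsilon+C\big(\|g\|_\infty+\|g'\|_\infty\big)\int|\zeta|\frac{\varepsilon^2}{\tau}.\tag{3.4}$$
Below, $\kappa_{s,t}$ is the function that equals $0$ for $d\le s$, equals $1$ for $d\ge t$, and is affine in $d$ in between.

**Lemma 3.4.** *Let $U^{80}\subset W$ and $\mathcal E=\nu_X(U^{40})$. For smooth $\zeta$ supported in $U$,*
$$\Big|\int u_X\nabla\zeta\Big|\le C\big(\mathcal E\|\zeta\|_\infty+\mathcal E^{1/2}\|\nabla\zeta\|_{L^2}\big).\tag{3.5}$$
*If $U$ is a rectangle with sides between $\ell/4$ and $2\ell$, where $\ell\ge1$, then for some $a\in\mathbb S$,*
$$\int_U|u_X-a|\le C\ell(\mathcal E+1).\tag{3.6}$$

*Proof.* Take $\rho=4$ and $v=\kappa_{1,2}e^{-6i\theta}$. By (3.2) and (3.3), $\int_U|u_X-v|^2\le C\mathcal E$. In $\int\zeta\nabla v$, bound the term containing $\nabla\kappa_{1,2}$ by (3.2). Bound the other term by (3.4), applied to $\zeta\kappa_{1,2}$. This proves (3.5).

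By Bogovskii's theorem [9, Section III.3], a function $\phi$ with mean zero on $U$ is the divergence of a field $V\in W_0^{1,4}(U)$ with $\|DV\|_{L^4}\le C\|\phi\|_{L^4}$. Then $\|V\|_\infty+\|DV\|_{L^2}\le C\ell\|\phi\|_\infty$. Applying (3.5) to the components of $V$ gives (3.6) with $a$ equal to the mean of $u_X$. Since $\int_U(1-|u_X|)\le C\mathcal E$, the mean can be replaced by a point of $\mathbb S$. ∎

**Theorem 3.5.** *Let $X_L$ be finite tame coverings of $LA$ with $\nu_{X_L}(\mathbb R^2)=O(L)$ as $L\to\infty$. Then a subsequence of $u_L=u_{X_L}(L\,\cdot)$ converges in $L^1(A)$ to a polycrystal.*

*Proof.* Let $\mu_L(U)=\nu_{X_L}(LU)/L$. By (P1) these measures have bounded total variation. Along a subsequence, their positive and negative parts converge weakly. The limit $\mu$ of $\mu_L$ satisfies
$$\mu\ge-C\,\mathcal H^1|_{\partial A}.\tag{3.7}$$

Apply (3.6) to the squares of a fixed grid of mesh $t$, dilated by $L$. On compact subsets of $\operatorname{int}A$, it shows that $u_L$ is within $O(t)+o(1)$ in $L^1$ of a bounded function that is constant on each square. Hence a subsequence converges in $L^1(A)$ to some $u$ with $|u|=1$. By (3.5), $u\in BV(\operatorname{int}A)$.

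It remains to show that the diffuse part $\widetilde Du$, that is, the sum of the absolutely continuous and Cantor parts, vanishes. Let $M$ be large, $t_0=e^{-M}/M$, and $\rho=M/t_0$. Thus $\log\rho\le CM$. Choose a smooth cutoff $\chi$, equal to $1$ on $[0,t_0]$ and to $0$ on $[1/M,\infty)$, with $t|\chi'|+t^2|\chi''|\le C/M$. Using the branch $|\theta|\le\pi/6$, define
$$w=\big(\theta^2+(1-\kappa_{\rho,2\rho})^2|E|^2\big)^{1/2},\qquad V=\kappa_{1,2}\,\chi(w)(\beta-I).$$
The field $V$ is well defined and locally Lipschitz, since it vanishes near $|\theta|=\pi/6$.

Because $\operatorname{curl}\beta=0$, the curl of $V$ has only two terms. The term containing $\nabla\kappa_{1,2}$ is supported where $|\beta-I|\le Cw\le C/M$. Its $L^1(U)$ norm is at most $C\mathcal E/M$.

Call the other term $J$. We have $|\nabla w|\le C\varepsilon/\tau$ and $|\beta-I|\le C(w+\varepsilon\mathbf 1_{d\ge\rho})$. Therefore
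$$|J|\le\frac CM\Big(\frac\varepsilon\tau+\varepsilon^2\Big)\mathbf 1_{d\ge1}.$$
By (3.2), the integral of $\tau^{-2}$ over $U\cap\{1\le d\le3\rho\}$ is at most $CM\mathcal E$. The Cauchy–Schwarz inequality then gives
$$\int_{U\cap\{d\le3\rho\}}|J|\le CM^{-1/2}\mathcal E.$$
On $\{d\ge2\rho\}$ we have $w=|\theta|$. There $J=g(\theta)\nabla\theta+O(\varepsilon^2/M)$, for a periodic matrix function $g$ with $|g|\le C/M$ and $|g'|\le C/t_0$. Apply (3.4) to $\zeta\kappa_{2\rho,3\rho}$, using $\tau\ge c\rho$ and (3.2). Altogether,
$$\Big|\int\zeta\operatorname{curl}V\Big|\le CM^{-1/2}\mathcal E\|\zeta\|_\infty+C\mathcal E^{1/2}\|\nabla\zeta\|_{L^2}.\tag{3.8}$$

Now keep $M$ fixed, rescale by $L$, and divide (3.8) by $L$. The last term tends to zero. By (3.2) and (3.3), the rescaled fields $V$ converge in $L^1_{\rm loc}$ to $V_\infty=\chi(|\theta|)(R_\theta-I)$, where now $u=e^{-6i\theta}$. Thus
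$$|\operatorname{curl}V_\infty|\le CM^{-1/2}\mu\quad\text{in }\operatorname{int}A.$$

Consider the Borel set where $u$ has an approximate limit with $|\theta|<t_0$. By the chain rule [1, Theorem 3.96] and the formula for $\operatorname{curl}R_\theta$, the diffuse part of $\operatorname{curl}V_\infty$ has total variation $|\widetilde Du|/6$ on this set. So $|\widetilde Du|\le CM^{-1/2}\mu$ there. By rotating the plane, the same holds for values near any other point of $\mathbb S$. Finitely many such Borel sets carry $\widetilde Du$, so the inequality between measures holds everywhere. Let $M\to\infty$. ∎

### 3.4. Energy near a curved boundary

In a square whose size is comparable to $L$, the boundary of $LA$ may deviate from its tangent by a distance of order $L$. The next lemma shows that such a deviation saves almost no energy when the total turning is small.

**Lemma 3.6.** *Let $k$ be large and $\ell\ge\max(k,1/\delta)$. Suppose that, in $Q_{2\ell}$, the set $W$ lies above and is bounded by a $C^2$ graph that is tangent to the horizontal axis at $0$ and has curvature at most $e^{-k}/\ell$ in absolute value. If $X$ is a tame covering of $W$ and $\int_{Q_\ell}|u_X-u_{a,0}|\le\delta\ell^2$, then*
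$$\gamma_\ell(a,0)\le\nu_X(Q_\ell)/\ell+C_0\delta^\alpha+C_1k^{-\alpha/2},$$
*where $C_1$ is an absolute constant.*

*Proof.* As before, we may assume $\delta\le2$ and $|\nu_X|(Q_\ell)\le C\ell$. The graph lies in $\{|y|\le s\}$, where $s=\ell e^{-k}$. We argue by induction on the least integer $j\ge0$ with $ks\le2^j$. The constants $C$ below do not depend on $C_1$.

If $ks\le1$, complete $X$ to a covering of $\{y\ge s\}$ and apply Corollary 3.3(i) in $Q_{\ell-2}+(0,s)$. By (P1), (P3) and (3.1), the energy per unit length and the parameter $\delta$ increase by at most $C/k$. This proves the claim in this case.

Suppose now that $ks>1$, so that $\ell>e^k/k$. Put $\delta_1=k^{-1/2}$ and $\eta=\delta_1^\alpha$.

*Step 1: choice of a scale.* Consider the numbers $\ell'=\ell e^{-k/4}k^{-i}$ with $1\le i\le k/(4\log k)$. The layers $Q_\ell\cap\{\ell'/k<y<\ell'\}$ are disjoint and lie above $y=s+100$. Fix $\ell'$ whose layer has energy at most $C\ell(\log k)/k$. Note that $\ell e^{-k/2}\le\ell'\le\ell e^{-k/4}$.

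Place disjoint squares $Q_i^*$ of side $(1+\eta)^2\ell'$ in a row, centered on the horizontal axis. Keep them at distance at least $\ell'$ from $\partial Q_\ell$, and leave only a length $O(\ell')$ of the axis in $Q_\ell$ uncovered. Applying (3.6) to the rectangles $Q_i^*\cap\{y>2\ell'/k\}$, we find $a_i\in\mathbb S$ with
$$\sum_i\int_{Q_i^*}|u_X-u_{a_i,0}|\le C\ell\ell'\frac{\log k}k.$$
Discard the indices whose integral exceeds $\delta_1\ell'^2/4$. The discarded squares have total width at most $C\eta\ell$.

*Step 2: the induction hypothesis.* For each remaining $i$, let $Q_i$ be the square of side $(1+\eta)\ell'$ concentric with and parallel to $Q_i^*$. It contains a square $Q_i'$ of side $\ell'$, centered on the graph and aligned with its tangent. At this scale the curvature parameter is
$$k'=k+\log(\ell/\ell')\in[5k/4,3k/2].$$
We have $\ell'\ge k'$ and $k'\ell'e^{-k'}\le ks/2$. The small translation and rotation of the square change the orientation error by less than $\delta_1\ell'^2/4$. The induction hypothesis therefore gives
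$$\ell'\gamma_{\ell'}(a_i,0)\le\nu_X(Q_i')+\big(C_0+(5/4)^{-\alpha/2}C_1\big)\eta\ell'.\tag{3.9}$$

*Step 3: a covering of the half-plane.* Keep the points of $X$ above $y=s+2$, add the points of any lattice in $\{1<y<s\}$, and complete to a covering $Y$ of $W_0$. In $Q_\ell$, the energy and orientation of $Y$ agree with those of $X$ above $y=s+10$. Below that line, $\nu_Y$ is supported within distance $10$ of the lines $y=0$ and $y=s$. With $U=Q_\ell\setminus\bigcup Q_i$, properties (P1) and (P2) give
$$|\nu_Y|(U)+\sum_i\nu_X(Q_i')\le\nu_X(Q_\ell)+C\eta\ell.\tag{3.10}$$

In each $Q_i$ place an almost optimal block of size $\ell'$ and type $(a_i,0)$. Join it to $Y$ across $Q_i^*\setminus Q_i$, using Lemma 3.2 with parameter $\delta_1$. By (3.9) and (3.10), the resulting covering $Z$ of $W_0$ satisfies
$$\nu_Z(Q_\ell)\le\nu_X(Q_\ell)+\big(C+(5/4)^{-\alpha/2}C_1\big)\eta\ell.$$
Also $u_Z=u_X$ in $Q_\ell\cap\{|y|>\ell'\}$. Apply Corollary 3.3(i) to $Z$ with parameter $\delta+Ce^{-k/4}$. The induction closes if $C_1$ is chosen so that $C+(5/4)^{-\alpha/2}C_1\le C_1$. ∎

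**Theorem 3.7.** *Along the subsequence constructed in Theorem 3.5, the limit $u$ satisfies $\Phi(u)\le\liminf\nu_{X_L}(\mathbb R^2)/L$.*

*Proof.* Extend $u$ by zero outside $A$. For $\epsilon>0$ let
$$\Sigma=\partial A\cup\{p\in J_u:|u^+-u^-|>\epsilon\}.$$
This set is rectifiable and has finite length. Write $\mu=g\,\mathcal H^1|_\Sigma+\mu_s$, with $\mu_s$ singular with respect to $\mathcal H^1|_\Sigma$. By (3.7), $\mu_s\ge0$.

For $p\in\Sigma$, let $Q(p,t)$ be the square of side $t$ centered at $p$ and aligned with the normal $n$. For $\mathcal H^1$-a.e. $p$, we have $\mu(Q(p,t))/t\to g(p)$ as $t\to0$. Moreover, the mean distance in $Q(p,t)$ between $u$ and its two one-sided limits tends to zero.

Fix a small $t$ such that the limit of $|\mu_L|$ does not charge $\partial Q(p,t)$. If $p$ is an interior point of $A$, complete $X_L$ to a covering of the plane and apply Corollary 3.3(i) in $LQ(p,t)$. If $p$ is interior to an arc of $\partial A$, apply Lemma 3.6 with $k=\log(1/(Ct))$. Letting $L\to\infty$ and then $t\to0$ gives $g(p)\ge\gamma(u^+,u^-,n)$.

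Hence $\liminf\mu_L(\mathbb R^2)\ge\mu(\mathbb R^2)\ge\int_\Sigma\gamma\,d\mathcal H^1$. Let $\epsilon\to0$. ∎

### 3.5. Construction of coverings corresponding to a polycrystal

Call a polycrystal *simple* if it is locally constant outside a set $\Sigma\supset\partial A$ formed by finitely many $C^1$ arcs that meet only at endpoints.

**Lemma 3.8.** *For a simple polycrystal $v$,*
$$\limsup_{L\to\infty}\frac{H\,N(A,1/L)-L^2|A|}{L}\le\Phi(v).$$

*Proof.* In each component of $L(A\setminus\Sigma)$, take the points of a lattice of orientation $v$ that lie at distance greater than $1$ from $L\Sigma$. Complete to a covering $Y$ of $LA$. Its energy is supported in $(L\Sigma)^{10}$.

Fix a small $\delta$ and let $\eta=\delta^\alpha$. Subdivide $\Sigma$ into arcs on each of which the type $(-\bar n^6v^+,-\bar n^6v^-)$ stays within $\delta/10$ of a constant $(a,b)$. For each arc, choose $\ell\ge C/\delta$ and a block of that type with energy at most $(\gamma(a,b)+\delta)\ell$ in $Q_\ell$.

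For large $L$, all but a fraction $C\eta$ of the dilated arc can be covered by disjoint squares of side $(1+\eta)\ell$ that are aligned with the arc and stay away from its endpoints. Near each square, the arc is within $o(1)$ of its tangent. Insert a copy of the block into each square by Lemma 3.2. On $L\,\partial A$, first shift the square and the block outward by $o(1)$, so that the block covers $LA$ near the square, and complete it elsewhere. By (P3), this changes its energy by $O(1)$.

By Corollary 3.3(ii), the resulting covering has total energy at most $L\big(\Phi(v)+C\eta\,\mathcal H^1(\Sigma)\big)$. Let $\delta\to0$. ∎

**Lemma 3.9.** *For $z\in\mathbb S$ let $\omega(z)=\max_{a\in\mathbb S}\gamma(az,a)$. Then $\omega$ is continuous, $\omega(1)=0$, and $\omega(zz')\le\omega(z)+\omega(z')$. For $a,b,n\in\mathbb S$,*
$$c|a-b|\le\gamma(a,b,n)\le\omega(a\bar b)\le2\gamma(a,b,n).$$

*Proof.* Let $v:\mathbb R^2\to\mathbb S$ be piecewise constant with finitely many polygonal interfaces, and equal to $u_{a,b}$ outside $Q_1$. Carry out the preceding construction, inserting blocks only in $Q_L$. It produces blocks of size $L+30$ and type $(a,b)$, so
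$$\gamma(a,b)\le\int_{J_v\cap\overline{Q_1}}\gamma(v^+,v^-,n_v)\,d\mathcal H^1 .$$

Taking for $v$ a thin layer of a third orientation $a'$ gives $\gamma(a,b)\le\gamma(a,a')+\gamma(a',b)$. Thus $\omega$ is subadditive. The other properties of $\omega$ follow from Corollary 3.3(ii) and (P5).

Next, $\gamma(a,b,n)$ is unchanged when $n$ is rotated by $\pi/3$. The horizontal unit segment can be replaced by at most two segments whose normals are such rotations of $n$, with total length at most $2/\sqrt3$. Hence $\gamma(a,b)\le2\gamma(a,b,n)$ for all $a,b,n$. This gives the last inequality, and the middle one holds by definition.

Finally, take $v=u_{a,b}$. The construction gives energy at most $(\gamma(a,b)+C\eta)L$ in $Q_L$, and the rescaled orientations converge to $u_{a,b}$. Inequality (3.6) in $Q_{L/2}$ yields $|a-b|\le C(\gamma(a,b)+\eta)$. Let $\eta\to0$. ∎

**Lemma 3.10.** *The infimum of $\Phi$ over simple polycrystals is $S(A)$.*

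*Proof.* Let $\Phi(u)<\infty$. By Lemma 3.9, the measure $\lambda=\omega(u^+\overline{u^-})\,\mathcal H^1|_{J_u}$ is finite. A half-turn shows that $\gamma(a,b)=\gamma(b,a)$ for $a,b\in\mathbb S$, so $\lambda$ does not depend on the choice of normal.

On almost every line, the derivative of $u$ has only a jump part [1, Section 3.11]. By continuity and subadditivity, $\omega(u(p)\overline{u(q)})$ is at most the sum of $\omega$ over the jumps on $[p,q]$, for a.e. segment $[p,q]\subset\operatorname{int}A$. Integrate first with $q-p$ fixed. For a convex open set $U\subset\operatorname{int}A$, this gives
$$\int_U\!\int_U\omega\big(u(p)\overline{u(q)}\big)\,dp\,dq\le C(\operatorname{diam}U)^3\lambda(U).\tag{3.11}$$

Fix $\epsilon>0$. By rectifiability and the Vitali covering theorem, there are finitely many disjoint compact $C^1$ arcs in $\operatorname{int}A$ that carry all but $\epsilon$ of the mass of $\lambda$. Let $\Sigma_0$ be their union with $\partial A$. Set $v=1$ in small disks around the endpoints of all the arcs of $\Sigma_0$. Since $\gamma$ is bounded, the disks can be chosen so that they and their boundaries contribute at most $\epsilon$ to $\Phi(v)$.

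Outside these disks, take a square grid of small mesh $h$. The grid and the circles may be assumed transversal to $\Sigma_0$. Within distance $100h$ of a grid square, $\Sigma_0$ is either empty or part of one almost straight arc. Thus the square has at most two pieces in $A$, one on each side of that arc.

To each piece assign a ball of radius $h$ as follows. If the center of the square is at distance more than $10h$ from $\Sigma_0$, center the ball there. Otherwise move that center by $20h$ along the normal toward the side of the piece. Choose a point uniformly in each ball, independently, and let $v$ on the piece be the value of $u$ at that point. Almost surely, $v$ is a simple polycrystal.

If two pieces share part of a grid edge, the convex hull of their balls lies in $A\setminus\Sigma_0$ and has diameter $O(h)$. These hulls have bounded overlap. By (3.11), the expected cost of all grid edges is at most $C\lambda(A\setminus\Sigma_0)\le C\epsilon$.

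At a.e. point of $\Sigma_0$ outside the disks, the traces of $v$ converge in probability to those of $u$ as $h\to0$. Since $\gamma$ is bounded and continuous, the upper limit of the expectation of $\Phi(v)$ is at most $\Phi(u)+C\epsilon$. ∎

### 3.6. Proof of Theorem 2.2

By Lemmas 3.8 and 3.10, the upper limit of $(H\,N(A,1/L)-L^2|A|)/L$ is at most $S(A)$. Coverings of minimum cardinality are tame by (P2). Apply Theorems 3.5 and 3.7 to a sequence of them that realizes the lower limit. The lower limit is then at least $\Phi(u)\ge S(A)$ for some polycrystal $u$. This proves the first formula in (2.3) and shows that $u$ is a minimizer.

Let $L=1/r^*(m)$. We have $N(A,1/L)\le m<N(A,1/L')$ for every $L'>L$. Hence
$$Hm=|A|L^2+S(A)L+o(L).$$
Solving for $1/L$ gives the second formula. It also follows that $m=N(A,1/L)+o(L)$.

Finally, suppose $\#X_L\le N(A,1/L)+o(L)$. By (P2), $X_L$ becomes tame after $o(L)$ local modifications. These change its orientation field only on a set of area $o(L)$. Theorems 3.5 and 3.7 then give a subsequential limit $u$ with $\Phi(u)\le S(A)$. ∎

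## 4. Dependence on the shape of the region

In a lattice of orientation $a$, every edge vector satisfies $z^7=27az$. Summing $z^7$ along a path therefore measures the orientation. The first lemma bounds how much this sum can change when the path is moved across a cell.

**Lemma 4.1.** *If $z_1,\dots,z_n$ are the consecutive side vectors of a convex polygon $P$ inscribed in a circle of radius at most $1$, then $|\sum z_j^7|\le783\,e(P)$.*

*Proof.* By triangulating and scaling, we may assume that $P$ is a triangle inscribed in $\mathbb S$. After a rotation, the product of its vertices is $1$. Let $s$ be their sum and $x=|s|\le3$. Since $z_1+z_2+z_3=0$,
$$\sum z_j^7=\tfrac74\,z_1z_2z_3\Big(\sum z_j^2\Big)^2,\qquad |z_1z_2z_3|=4|P|,\qquad\sum z_j^2=2(s^2-3\bar s).$$
We may assume $x>0$. The vertices are the roots of $t^3-st^2+\bar st-1$, and the discriminant of this cubic gives
$$\Delta:=27-16|P|^2=x^2y,\qquad y:=18+x^2-8\operatorname{Re}(s^3)/x^2 .$$
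It follows that
$$\Big|\sum z_j^2\Big|^2=2\Delta(1+v),\qquad v:=\frac{y-18+x^2}{2y}.$$
Let $q=2|P|/H=(1-\Delta/27)^{1/2}$, so that $q(1+q)\le2-\Delta/18$. Using $e(P)=\Delta/(8H+16|P|)$, we obtain
$$\frac{|\sum z_j^7|}{e(P)}=378\,q(1+q)(1+v)\le756\Big(1-\frac\Delta{36}\Big)(1+v).$$

If $v\le0$, we are done. If $v>0$, then $y>9$, and it suffices to show $v-\Delta/36\le1/36$. For $y\le18$ we have $v\le x^2/18\le\Delta/36$. For $y\ge18$ we have $v-\Delta/36\le(8x-16x^2)/36\le1/36$. ∎

**Lemma 4.2.** *For $0\le\lambda\le2$ and $|s|\le\pi/2$,*
$$\lambda\sqrt{1-\lambda^2/4}\,\cos^2s+0.217\,\lambda\cos s-\frac{\lambda^7\cos7s}{783}\le1.299<\frac H2 .$$

*Proof.* Put $v=\lambda^2/2-1\in[-1,1]$. Then
$$\lambda\sqrt{1-\lambda^2/4}\le1-v^2/2,\qquad0.217\lambda\le0.307(1+v/2),$$
$$0.0144(1+3.5v)\le\lambda^7/783\le0.0145(1+3.5v+7v^2).$$

If $|s|\ge\pi/14$, then $\cos s\le0.975$. The left-hand side is at most
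$$0.951(1-v^2/2)+0.3(1+v/2)+0.0145(1+3.5v+7v^2)<1.293.$$

If $|s|\le\pi/14$ and $v\ge0.36$, then $\cos7s\ge0$. The left-hand side is at most $1.307+0.1535v-v^2/2<1.298$.

Finally, let $|s|\le\pi/14$ and $v\le0.36$. Then
$$49\lambda^6/783<1.26<1.33<\sqrt{1-\lambda^2/4}\,(1+\cos s)+0.217 .$$
Since $1-\cos7s\le49(1-\cos s)$, the left-hand side is at most its value at $s=0$. That value is at most $1.2926+0.1031v-v^2/2<1.298$. ∎

**Theorem 4.3.** *For every $a\in\mathbb S$ we have $\gamma(a,0)\ge0.217-\operatorname{Re}(a)/29$. Moreover, $\gamma(1,0)\le1/4$.*

*Proof.* Let $X$ be a block of size $\ell$ and type $(a,0)$. Choose a line $y=t$, with $0<t<1/\ell$, that contains no Voronoi vertex or edge. The centers whose Voronoi regions meet this line have increasing abscissas, so they form a path of Delaunay edges that is a graph. By Voronoi–Delaunay duality, the Delaunay polygons with circumcenter above the line tile the region above this path. Their circumradii are at most $1$.

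Let $\mathcal P$ consist of those polygons whose circumcenters lie in $Q_{\ell+20}$. Let $z_j=\lambda_je^{is_j}$ be the edges of the path in this square, directed to the right. Then $\sum z_j=\ell+O(1)$.

The endpoints of $z_j$ are at the same distance, at most $1$, from a point of the line. The midpoint of $z_j$ therefore has height at most $\sqrt{1-\lambda_j^2/4}\,\cos s_j$ above the line. Thus the signed area $A_j$ between this edge and the line satisfies
$$A_j\le\lambda_j\sqrt{1-\lambda_j^2/4}\,\cos^2s_j.$$

Add to (2.1) the brackets of the polygons above the path that are not cells. This changes the mass of $Q_{\ell+20}$ by $O(1)$. The path is a graph, so its total signed turning is bounded, and its vertices retain the mass $H/2$ on average. Hence
$$\nu_X(Q_\ell)\ge\sum_{P\in\mathcal P}e(P)+\sum_j\Big(\frac H2-A_j\Big)-C.\tag{4.1}$$

Sum $z^7-27az$ over the counterclockwise sides of all $P\in\mathcal P$. Interior edges cancel. Apart from the path and $O(1)$ edges near its ends, the remaining edges belong to cells with $e(P)=0$ and orientation $a$, and they contribute zero. On the other hand, the terms $27az$ cancel around each polygon. Lemma 4.1 therefore gives
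$$783\sum_{P\in\mathcal P}e(P)\ge\sum_j\lambda_j^7\cos7s_j-27\operatorname{Re}(a)\,\ell-C.$$
Substitute this in (4.1) and apply Lemma 4.2 to each edge. We obtain $\nu_X(Q_\ell)\ge(0.217-\operatorname{Re}(a)/29)\ell-C$.

For the upper bound, take the part above the axis of a lattice with horizontal rows, one of them at height $1/2$. It covers $W_0$, and its energy per unit length is $(H/2-\sqrt3/2)/\sqrt3=1/4$. ∎

*Proof of Theorem 2.3.* Part (i) follows from Theorem 4.3, since $0.217-1/29>0.18$ and $0.217+1/29>0.251$.

The inequality in (ii) holds because the first integral in (2.2) is nonnegative. On an equilateral triangle $n^6$ is constant, so a constant $u$ gives equality. If equality held for a disk, a minimizer would have no jumps, by Lemma 3.9, and would be constant. Then $-\bar n^6u$ would run through $\mathbb S$, and by continuity $\gamma(\cdot,0)$ would be identically $\sigma$. This contradicts (i).

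For (iii), the set $\{a:\gamma(a,0)>\sigma\}$ is open and nonempty, so finitely many of its rotations cover $\mathbb S$. Thus there are unit equilateral triangles $T_1,\dots,T_k$, with no vertical side, and a number $\epsilon>0$ such that every common orientation has total boundary cost at least $3k\sigma+\epsilon$.

Arrange the triangles in a row, with the rightmost vertex of each at the leftmost vertex of the next. Add a square of small side $t$ centered at each contact point. The union is a simple polygon, on which every constant $u$ has $\Phi(u)\ge3k\sigma+\epsilon-O(t)$. Choosing the best orientation separately in each triangle gives $\Phi\le3k\sigma+O(t)$. For small $t$, no constant is optimal. ∎

## 5. Conclusions and future works

For regions bounded by finitely many $C^2$ arcs, the term of order $1/m$ in the optimal radius exists and is determined by the partition problem (2.2). This has a consequence for initial configurations in methods such as that of [3]. For some polygons, coverings that keep one lattice orientation miss the optimal radius by a positive multiple of $1/m$, however well the balls near the boundary are adjusted.

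Several questions remain open. We have not computed $\gamma$ or $S(A)$, and the proof gives no rate for the remainder $o(1/m)$. We do not know whether a single grain is optimal for the square or the disk. Lemma 3.6 uses a curvature bound, so general Lipschitz boundaries are not covered.
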